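\documentclass[11pt]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm}
\newcommand{\mb}{\mathbf}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bt}{\bar t}
\newcommand{\bg}{\bar g}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Convergence of the UPRE parameter]{Uniqueness, Monotonicity and Rates of Convergence for the UPRE Parameter of the Filtered Truncated SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When Tikhonov regularization is applied to $k$ terms of the singular value decomposition, the unbiased predictive risk estimator (UPRE) yields a parameter $\alpha_k$. Renaut, Helmstetter and Vatankhah showed that it increases on average to its limit. They assumed a power law for the leading coefficients, pure noise in the others, and uniqueness of each minimizer. We remove the uniqueness assumption, weaken the other two, and find the rate of convergence. For any spectrum, an averaged Picard condition implies that the expected UPRE function has a single stationary point, which is monotone in $k$ and obeys two-sided error bounds. This condition is also necessary for monotonicity at all noise levels. Under the same condition and Gaussian noise, the mean of the random minimizer increases strictly over the noise dominated terms, provided that the parameter is small and an effective dimension exceeds a constant times a logarithmic measure of conditioning. An example shows that the logarithm is needed. Finally, for any square summable solution, and singular values $\sigma_i$ that tend to zero more slowly than doubly exponentially, $\alpha_k$ converges almost surely. Its limit is interior to the search interval with positive probability if and only if $\sum\sigma_i^4<\infty$, and on that event the error has exact order $(\sum_{i>k}\sigma_i^4)^{1/2}$ in probability.
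\end{abstract}
\maketitle

\section{Introduction}
Let $A\mb x\approx\mb b$ be a linear discrete ill-posed problem with data $\mb b=A\mb x_{\rm true}+\boldsymbol\eta$, where $\boldsymbol\eta\sim\mathcal N(0,\sigma^2I)$ and $\sigma$ is known. Write the singular value decomposition (SVD) as $A=\sum_{i=1}^r\sigma_i\mb u_i\mb v_i^T$, scaled so that $1=\sigma_1\ge\dots\ge\sigma_r>0$, and put $s_i=\mb u_i^T\mb b$ and $x_i=\mb v_i^T\mb x_{\rm true}$. If $A$ is replaced by its $k$-term truncation $A_k$, the Tikhonov solution is
\[
\arg\min_{\mb x}\{\|A_k\mb x-\mb b\|^2+\alpha^2\|\mb x\|^2\}=\sum_{i\le k}\gamma_i\frac{s_i}{\sigma_i}\mb v_i,\qquad
\gamma_i=\frac{\sigma_i^2}{\sigma_i^2+\alpha^2},\quad \phi_i=1-\gamma_i .
\]
The unbiased predictive risk estimator (UPRE) \cite{Mallows,Vogel} selects $\alpha$ by minimizing
\[
U_k(\alpha)=\sum_{i\le k}\phi_i^2s_i^2+2\sigma^2\sum_{i\le k}\gamma_i .
\]
We distinguish two parameters. The \emph{computed parameter} $\alpha_k$ is the smallest global minimizer of $U_k$ on $(0,1]$, and is random. The \emph{risk parameter} $\ba_k$ minimizes $\bar U_k=E(U_k)$ on $(0,\infty)$, and is deterministic. In general $E(\alpha_k)\ne\ba_k$.

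The dependence on $k$ was studied by Renaut, Helmstetter and Vatankhah \cite{RHV}. They assume that $s_i^2=\sigma_i^{2(1+\nu)}$ up to an index $\ell$ and that later coefficients are pure noise. Their Theorem~3.1 is a lower bound for the parameter. Their Theorem~3.2 states that, if the minimizers are unique, the parameter increases on average to its limit. Uniqueness is left unproved and no rate is given. Their argument uses the expected derivatives of $U_k$, so its conclusions concern $\ba_k$.

Related work includes bounds for the generalized cross validation (GCV) function from a partial SVD \cite{Fenu}, and convergence of parameters under downsampling \cite{Down}. For the untruncated problem, the risk of the UPRE solution is controlled in \cite{Kneip,LW}. Lucka et al.\ \cite{Lucka} bound the risk parameter and prove convergence along subsequences as the discretization is refined. A unique minimizer is known for a lower bound of the predictive risk \cite{BJ}, and leave-one-out cross validation is quasiconvex under conditions that include a nearly flat spectrum \cite{SFUB}. Both of these papers also exhibit criteria with several minima. None of these works gives the rate at which the UPRE parameter converges in $k$, or decides whether $E(\alpha_k)$ is monotone.

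\textit{Overview of main contributions.}
Theorem~\ref{thm:risk} holds for every spectrum under an averaged Picard condition, which includes the model of \cite{RHV}. It proves that $\bar U_k$ has exactly one stationary point and that $\ba_k$ is monotone from $k=1$ on, and it bounds $\ba_m/\ba_k$ on both sides. The condition is necessary for monotonicity at all noise levels. This theorem contains both theorems of \cite{RHV}, without their uniqueness hypothesis.

Theorem~\ref{thm:mean} concerns the computed parameter. Under the same condition, it gives a nonasymptotic expansion of $\alpha_m-\alpha_k$ when $\ba_k\le1/2$ and an effective dimension dominates both the weight of the added terms and $\log(1/\min\{\sigma_m,\ba_k\})$. The error is small enough to show that $E(\alpha_k)$ increases strictly when a noise term is added. Example~\ref{ex} shows that without the logarithmic requirement $E(\alpha_k)$ can decrease, even in the model of \cite{RHV}.

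Theorem~\ref{thm:path} needs no ordering of the coefficients. For a square summable solution, Gaussian noise, and singular values that tend to zero more slowly than doubly exponentially, it proves almost sure convergence of $\alpha_k$. When the limit is interior, it gives the exact rate and shows that about $31.7\%$ of the steps go down.

Section~\ref{sec:mot} gives the assumptions and the example. Section~\ref{sec:theory} contains the theorems. Section~\ref{sec:app} applies them to mildly and moderately ill-posed problems, and Section~\ref{sec:con} concludes.

\section{Motivating Results}\label{sec:mot}
\subsection{Degree of Ill-Posedness}
The standard models \cite{Hansen} are $\sigma_i=i^{-\tau}$ with $\frac12\le\tau\le1$ (mild) or $\tau>1$ (moderate), and $\sigma_i=\tau^{1-i}$ with $\tau>1$ (severe). Theorems~\ref{thm:risk} and \ref{thm:mean} assume no decay law. Theorem~\ref{thm:path} requires only
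\begin{equation}\label{decay}
\sigma_i\to0,\qquad \log\log(e/\sigma_i)=o(i),
\end{equation}
which holds in all three models.

\subsection{The Picard Condition and the Noise}
Define the weighted means
\[
M_k=\frac1{W_k}\sum_{i\le k}\sigma_i^{-2}x_i^2,\qquad W_k=\sum_{i\le k}\sigma_i^{-2}.
\]

\begin{assumption}[Averaged Picard Condition]\label{A1}
$x_1\neq0$ and $M_1\ge M_2\ge\dots\ge M_r$.
\end{assumption}

Since $M_{k+1}\le M_k$ is equivalent to $x_{k+1}^2\le M_k$, this holds whenever $x_1\ne0$ and $|x_i|$ is nonincreasing. It also implies that $x_i^2\le M_k$ for all $i>k$.

\begin{assumption}[Noise Model]\label{A2}
The $s_i$ are independent. Each is either $\mathcal N(\sigma_ix_i,\sigma^2)$, or is deterministic with $s_i^2=\sigma^2+\sigma_i^2x_i^2$.
\end{assumption}

The deterministic option is included to cover the model of \cite{RHV}, namely
\begin{equation}\label{model}
s_i^2=\sigma_i^{2(1+\nu)}>\sigma^2\quad(i\le\ell),\qquad s_i\sim\mathcal N(0,\sigma^2)\quad(i>\ell).
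\end{equation}
This corresponds to $x_i^2=\sigma_i^{2\nu}-\sigma^2/\sigma_i^2$ for $i\le\ell$ and $x_i=0$ for $i>\ell$. That sequence is nonincreasing, so \eqref{model} satisfies both assumptions for every $\nu\ge0$.

\subsection{Regularization Parameter Estimation}
We use the variable $t=\log\alpha^2$, and primes denote derivatives in $t$. Thus $\phi_i'=-\gamma_i'=\gamma_i\phi_i$. Put $t_k=\log\alpha_k^2$, $\bt_k=\log\ba_k^2$, and
\[
y_i=s_i^2/\sigma^2,\qquad \theta_i=\sigma_ix_i/\sigma,\qquad \xi_i=y_i-1-\theta_i^2,\qquad w_i=\gamma_i^2\phi_i .
\]
Then $E(\xi_i)=0$, and
\[
g_k:=\frac{U_k'}{2\sigma^2}=\sum_{i\le k}\gamma_i\phi_i(y_i\phi_i-1)=\bg_k+X_k,\qquad \bg_k=B_k-N_k,
\]
where
\begin{equation}\label{BNX}
N_k=\sum_{i\le k}w_i,\qquad B_k=\sum_{i\le k}\gamma_i\phi_i^2\theta_i^2=\frac{\alpha^2}{\sigma^2}\sum_{i\le k}w_ix_i^2,\qquad X_k=\sum_{i\le k}\gamma_i\phi_i^2\xi_i .
\end{equation}
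Note that $g_k<0$ for small $\alpha$, so $\alpha_k$ exists. We also put $\Pi_k=B_k+N_k$.

The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. From $(\gamma_i^p\phi_i^q)'=\gamma_i^p\phi_i^q(q\gamma_i-p\phi_i)$ we see that every nonnegative combination $f$ of the functions $w_i$ and $\gamma_i\phi_i^2$ satisfies
\begin{equation}\label{slow}
|f'|\le2f,\qquad |f''|+|f'''|\le Cf .
\end{equation}
In particular, $f$ changes by at most a factor $e^2$ on a unit interval. We also use
\begin{equation}\label{var}
\gamma_i^2\phi_i^4(1+2\theta_i^2)\le2\phi_i\,(w_i+\gamma_i\phi_i^2\theta_i^2).
\end{equation}

The following example shows that results for $\ba_k$ need not transfer to $E(\alpha_k)$.

\begin{example}\label{ex}
In \eqref{model} take $\sigma^2=1/5$, $\sigma_1=\dots=\sigma_\ell=1$ and $\sigma_{\ell+1}=\mu\le1/30$. Write $y=y_{\ell+1}\sim\chi_1^2$. Then $U_\ell/\sigma^2=\ell\,(9/5+5(\phi_1-1/5)^2)$, so $\alpha_\ell=\ba_\ell=1/2$ and $N_\ell(\bt_\ell)=16\ell/125$.

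If $\alpha_{\ell+1}>1/2$, then $g_{\ell+1}\le0$ at that point, and so $\ell\gamma_1\phi_1(5\phi_1-1)\le\gamma_{\ell+1}\le4\mu^2$. For $1/2\le\alpha\le1$ we have $\gamma_1\phi_1\ge4/25$ and $5\phi_1-1\ge2(\alpha-1/2)$. Hence $\alpha_{\ell+1}\le1/2+13\mu^2/\ell$ always.

On the other hand, $U_{\ell+1}/\sigma^2\ge9\ell/5+24y/25$ for $\alpha\ge1/4$, while $U_{\ell+1}/\sigma^2\le2\ell+16y/25+2/5$ at $\alpha=2\mu$. So $\alpha_{\ell+1}<1/4$ when $y>5(\ell+2)/8$, and
\[
E(\alpha_{\ell+1})-E(\alpha_\ell)\le\frac{13\mu^2}{\ell}-\frac14P\Big(\chi_1^2>\frac{5(\ell+2)}8\Big).
\]
The right side is negative for $\ell=1$, since $P(\chi^2_1>15/8)>0.17$. This covers the severe model with $\tau\ge30$. It is also negative for $\mu=e^{-\ell}$ and all large $\ell$. The same argument applies on the search interval $[\mu/\sqrt{1-\mu^2},1]$ of \cite{RHV}, which contains $2\mu$.
\end{example}

\section{Theoretical Results}\label{sec:theory}
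\subsection{Convergence of the risk parameter}
Instead of looking for convexity of $\bar U_k$, we study the ratio $R_k=B_k/N_k$. The proof is a monotone likelihood ratio argument of the kind used in the theory of total positivity \cite{Karlin}.

\begin{prop}\label{prop:slope}
Under Assumption~\ref{A1}, for all $k$ and $t$,
\[
1\le(\log R_k)'\le4,\qquad R_k\ge\alpha^2M_k/\sigma^2 .
\]
\end{prop}
\begin{proof}
The bound $4$ follows from \eqref{slow}. For the others, write
\[
w_i=\alpha^2\sigma_i^{-2}\gamma_i^3=3\alpha^4\sigma_i^{-2}\int_0^{\sigma_i^2}\frac{u^2\,du}{(u+\alpha^2)^4}.
\]
For $0<u<1$ let $j(u)$ be the number of $i\le k$ with $\sigma_i^2>u$. Exchanging sum and integral in \eqref{BNX} gives
\[
\frac{\sigma^2R_k}{\alpha^2}=\int_0^1M_{j(u)}\,p_t(u)\,du,
\]
where $p_t$ is the probability density proportional to $u^2W_{j(u)}(u+e^t)^{-4}$. The right side is at least $M_k$. Its derivative in $t$ is the covariance under $p_t$ of $M_{j(u)}$ and $-4e^t/(u+e^t)$. Both are nondecreasing in $u$, so the covariance is nonnegative. Hence $R_ke^{-t}$ is nondecreasing.
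\end{proof}

\begin{theorem}\label{thm:risk}
Let $E(s_i^2)=\sigma^2+\sigma_i^2x_i^2$ for all $i$. Under Assumption~\ref{A1} the following hold.
\begin{enumerate}
\item[(i)] Each $\bar U_k$ has exactly one stationary point in $(0,\infty)$, and it is the global minimizer $\ba_k$.
\item[(ii)] $\sigma/|x_1|=\ba_1\le\ba_2\le\dots\le\ba_r$ and $\ba_k^2M_k\le\sigma^2$. If $x_{k+1}^2<M_k$, then $\ba_k<\ba_{k+1}$.
\item[(iii)] For $k<m$,
\[
(1+D)^{1/8}\le\frac{\ba_m}{\ba_k}\le(1+D)^{1/2},\qquad
D=\frac1{N_k(\bt_m)}\sum_{k<i\le m}w_i(\bt_m)\Big(1-\frac{\ba_m^2x_i^2}{\sigma^2}\Big).
\]
\end{enumerate}
Conversely, fix $\sigma_1,\dots,\sigma_r$ and $x_1,\dots,x_r$ with $x_1\ne0$. If for arbitrarily small $\sigma$ the functions $\bar U_k$ have global minimizers that are nondecreasing in $k$, then Assumption~\ref{A1} holds.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:slope}, $R_k$ increases strictly from $0$ to $\infty$. Since $\bg_k=N_k(R_k-1)$, this proves (i).

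The equation $R_k(\bt_k)=1$ gives $\ba_1=\sigma/|x_1|$ and, by the proposition, $\ba_k^2M_k\le\sigma^2$. Therefore
\[
\bg_{k+1}(\bt_k)=w_{k+1}(\bt_k)\,(\ba_k^2x_{k+1}^2/\sigma^2-1)\le0,
\]
with strict inequality if $x_{k+1}^2<M_k$. Now (ii) follows from (i).

The equation $\bg_m(\bt_m)=0$ says that $R_k(\bt_m)=1+D$. Integrating $(\log R_k)'$ from $\bt_k$ to $\bt_m$ gives (iii).

For the converse, note that $\bar U_k\ge\phi_1^2x_1^2$ and $\bar U_k(0+)=2k\sigma^2$. So any global minimizer $\ba_k$ tends to $0$ with $\sigma$, and then $\gamma_i(\bt_k)\to1$. By stationarity,
\[
\frac{\sigma^2}{\ba_k^2}=\frac{\sum_{i\le k}\sigma_i^{-2}\gamma_i^3x_i^2}{\sum_{i\le k}\sigma_i^{-2}\gamma_i^3}\longrightarrow M_k .
\]
Hence $\ba_k\le\ba_{k+1}$ for arbitrarily small $\sigma$ forces $M_k\ge M_{k+1}$.
\end{proof}

\begin{remark}
In the model \eqref{model}, the theorem gives $\ba_r>\dots>\ba_{\ell+1}>\ba_\ell\ge\sigma/\sqrt{1-\sigma^2}$, with uniqueness on all of $(0,\infty)$. Under the convention $\sigma_{\ell+1}<\sigma$ of \cite{RHV}, the last quantity exceeds their lower bound $\sigma_{\ell+1}/\sqrt{1-\sigma_{\ell+1}^2}$. The lower bound $\sigma/\max_i|x_i|$ by itself also appears in \cite[Lemma~1]{Lucka}.
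\end{remark}

\subsection{Convergence of the computed parameter in the mean}
We need a maximal inequality that is uniform in both $t$ and $k$.

\begin{prop}\label{prop:max}
Let Assumption~\ref{A2} hold. Let $I$ be an interval of length one, and let $f_i\in C^1(I)$ be deterministic with $|f_i|+|f_i'|\le a_i$. Put
\[
Z_k=\sup_I\Big|\sum_{i\le k}f_i\xi_i\Big|,\qquad S_k=\sum_{i\le k}a_i^2(1+2\theta_i^2).
\]
If $\lambda>0$ and $\lambda a_i\le1/4$ for all $i$, then for $u>0$
\begin{equation}\label{ville}
P(Z_k\ge2\lambda S_k+u/\lambda\text{ for some }k)\le4e^{-u}.
\end{equation}
For fixed $k$ it follows that $\|Z_k\|_{L^4}\le C\sqrt{S_k}$, and that
\begin{equation}\label{bern}
P(Z_k\ge b)\le4e^{-b/(8a)}\qquad\text{if }\max_{i\le k}a_i\le a\text{ and }S_k\le ab .
\end{equation}
\end{prop}
\begin{proof}
For a Gaussian coefficient and $|h|\le1/4$,
\[
\log E(e^{h\xi_i})=-h-\tfrac12\log(1-2h)+\frac{2h^2\theta_i^2}{1-2h}\le2h^2(1+2\theta_i^2).
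\]
For a deterministic coefficient $\xi_i=0$, and the bound is trivial. Put $V_k=\sum_{i\le k}f_i\xi_i$. Then $Z_k\le\int_I(|V_k|+|V_k'|)$, so Jensen's inequality gives
\[
e^{\lambda Z_k-2\lambda^2S_k}\le\sum_{\pm,\pm}\int_Ie^{\lambda(\pm V_k\pm V_k')-2\lambda^2S_k}\,dt .
\]
The right side is a nonnegative supermartingale in $k$ with initial value $4$. The maximal inequality for such supermartingales gives \eqref{ville}. For the two consequences take $\lambda=1/(4\sqrt{S_k})$ and $\lambda=1/(4a)$, respectively.
\end{proof}

Define the \emph{effective dimension} $n_k$ and the logarithmic scale $L_k$ by
\[
n_k=N_k(\bt_k)=B_k(\bt_k),\qquad L_k=\log\frac1{\min\{\sigma_k,\ba_k\}} .
\]
The next proof compares the variance of an increment of $U_k$ with its mean, as in Kneip's analysis of ordered smoothers \cite{Kneip}.

\begin{prop}\label{prop:loc}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $\ba_k\le1$, and let $0<\epsilon\le1$. With constants depending only on $\epsilon$,
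\[
P(|t_k-\bt_k|\ge\epsilon)\le C(1+L_k)e^{-cn_k}.
\]
\end{prop}
\begin{proof}
We first exclude very small $\alpha$. If $\alpha\le\sigma_k$, then $\gamma_i\phi_i\ge\alpha^2\sigma_i^{-2}/4$ and $\gamma_i\phi_i^2\le\alpha^4\sigma_i^{-4}$ for $i\le k$. A zero of $g_k$ at such an $\alpha$ therefore requires $1\le4\alpha^2W_k^{-1}\sum_{i\le k}\sigma_i^{-4}y_i$. By Theorem~\ref{thm:risk}(ii),
\[
E\Big(W_k^{-1}\sum_{i\le k}\sigma_i^{-4}y_i\Big)\le\sigma_k^{-2}+M_k/\sigma^2\le2e^{2L_k}.
\]
Markov's inequality gives
\begin{equation}\label{left}
P(g_k\text{ has a zero }t\le-2L_k-n_k)\le8e^{-n_k}.
\end{equation}

Next, Proposition~\ref{prop:slope} gives
\begin{equation}\label{drift}
|\bg_k|=\Pi_k\frac{|R_k-1|}{R_k+1}\ge\Pi_k\tanh\frac{|t-\bt_k|}2 .
\end{equation}
Let $I$ be a unit interval at distance at least $\epsilon$ from $\bt_k$. Let $t_I$ be its nearer endpoint, and put $Q=|\int_{\bt_k}^{t_I}\Pi_k|$. By \eqref{slow}, $Q\ge cn_k$, and a fixed fraction of $Q$ comes from $|t-\bt_k|\ge\epsilon/2$. Hence $\int_{\bt_k}^t\bg_k\ge cQ$ for all $t\in I$.

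The random part of $\int_{\bt_k}^tg_k$ is $\sum_{i\le k}f_i(t)\xi_i$, where
\[
f_i(t)=\int_{\bt_k}^t\gamma_i\phi_i^2=\tfrac12\big(\phi_i(t)^2-\phi_i(\bt_k)^2\big).
\]
By \eqref{slow}, $|f_i|+|f_i'|\le a_i:=C|f_i(t_I)|$ on $I$, and $a_i\le C$. Moreover,
\[
f_i^2\le(\gamma_i(t)-\gamma_i(\bt_k))^2\le|\gamma_i(t)^2-\gamma_i(\bt_k)^2|=2\Big|\int_{\bt_k}^tw_i\Big|,\qquad
2f_i^2\theta_i^2\le\Big|\int_{\bt_k}^t\gamma_i\phi_i^2\theta_i^2\Big| .
\]
Thus $S_k\le CQ$. If $t_k\in I$, then $\int_{\bt_k}^{t_k}g_k\le0$, because $\ba_k$ lies in the search interval. This forces $Z_k\ge cQ$, which by \eqref{bern} has probability at most $4e^{-cn_k}$.

At most $2L_k+n_k+2$ such intervals cover $[-2L_k-n_k,0]\setminus(\bt_k-\epsilon,\bt_k+\epsilon)$. Summing over them and adding \eqref{left} completes the proof.
\end{proof}

We now record the behavior near $\bt_k$. Put $H_k=\bg_k'(\bt_k)=n_k(\log R_k)'(\bt_k)$, so that $n_k\le H_k\le4n_k$. By \eqref{slow} there is an absolute $\epsilon\in(0,1/4]$, fixed from now on, such that
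\begin{equation}\label{local}
\bg_k'\ge\tfrac34n_k\ \text{ on }J=[\bt_k-2\epsilon,\bt_k+2\epsilon],\qquad \|\bg_k\|_J\le Cn_k .
\end{equation}
Here $\|f\|_J=\max_{0\le j\le2}\sup_J|f^{(j)}|$. Apply Proposition~\ref{prop:max} to $\gamma_i\phi_i^2$ and its first two derivatives, with $a_i=C\gamma_i\phi_i^2(\bt_k)$. By \eqref{var} we have $S_k\le Cn_k$, and so
\begin{equation}\label{head}
\big\|\,\|X_k\|_J\big\|_{L^4}\le C\sqrt{n_k},\qquad P(\|X_k\|_J>n_k/4)\le Ce^{-cn_k}.
\end{equation}

Linearizing the stationarity equation is a classical way to study a selected smoothing parameter \cite{HHM}. Linearizing $\alpha_k$ and $\alpha_m$ separately is too crude here, because the errors can be far larger than $\ba_m-\ba_k$. We expand the difference directly and use the independence of the added terms from the first $k$.

\begin{theorem}\label{thm:mean}
There is an absolute constant $C_0$ with the following property. Let Assumptions~\ref{A1} and \ref{A2} hold, let $k<m$ and $\ba_k\le1/2$, and put
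\[
n=n_k,\qquad T=\sum_{k<i\le m}w_i(\bt_k),\qquad L=\log\frac1{\min\{\sigma_m,\ba_k\}} .
\]
If $n\ge C_0(T+L)$, then
\[
\alpha_m-\alpha_k=\ba_m-\ba_k-\frac{\ba_k}{2H_k}\sum_{k<i\le m}\gamma_i(\bt_k)\phi_i(\bt_k)^2\,\xi_i+\mathcal E,
\]
where
\[
|E(\mathcal E)|\le C\frac{\ba_kT}{n^{3/2}},\qquad \|\mathcal E\|_{L^2}\le C\frac{\ba_k(T+\sqrt T)}{n^{3/2}} .
\]
If also $x_i^2\le(1-\delta)M_k$ for $k<i\le m$, where $0<\delta\le1$, then
\begin{equation}\label{ratio}
\left|\frac{E(\alpha_m)-E(\alpha_k)}{\ba_m-\ba_k}-1\right|\le\frac C{\delta\sqrt n}.
\end{equation}
In particular, if $x_i=0$ for $k<i\le m$, then $E(\alpha_m)>E(\alpha_k)$.
\end{theorem}
\begin{proof}
Since $L\ge\log2$, taking $C_0$ large makes $n$ large and $T/n$ small. Since $\ba_k\le1/2$, we have $J\subset(-\infty,0)$. Write $\|\cdot\|=\|\cdot\|_J$, $X=X_k$, $Y=X_m-X_k$, $d=\bg_m-\bg_k$ and $\Delta=\ba_kTn^{-3/2}$.

\textit{Step 1: the added terms.}
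For $i>k$ we have $\ba_k^2x_i^2\le\ba_k^2M_k\le\sigma^2$, that is, $\gamma_i\phi_i^2\theta_i^2\le w_i$ at $\bt_k$. By \eqref{slow}, \eqref{var} and Proposition~\ref{prop:max},
\begin{equation}\label{tail}
-T\le d(\bt_k)\le0,\qquad \|d\|\le CT,\qquad \big\|\,\|Y\|\,\big\|_{L^4}\le C\sqrt T .
\end{equation}
For large $C_0$ it follows that $n/2\le\bg_m'\le Cn$ on $J$, and that $0\le\bt_m-\bt_k\le2T/n\le\epsilon$. Hence $n_m\ge N_k(\bt_m)\ge n/2$ and $\ba_m\le1$. Also $L_k,L_m\le L$.

\textit{Step 2: the exceptional event.}
Let
\[
\mathcal A=\{\|X\|\le n/4,\ t_k\in J\},\qquad \mathcal B=\mathcal A\cap\{t_m\in J\}.
\]
Proposition~\ref{prop:loc} and \eqref{head} give $P(\mathcal B^c)\le C(1+L)e^{-cn}$. On the other hand,
\[
\ba_kT\ge\frac{\sigma_{k+1}^4\ba_k^3}{(\sigma_{k+1}^2+\ba_k^2)^3}\ge\frac{e^{-7L}}8 .
\]
As $L\le n/C_0$, for large $C_0$ we obtain
\begin{equation}\label{bad}
P(\mathcal B^c)^{1/4}\le C\Delta .
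\end{equation}

\textit{Step 3: an exact formula.}
On $\mathcal A$ we have $g_k'\ge n/2$ and $|g_k''|\le Cn$ on $J$. For $t,u\in J$ define
\[
K(t,u)=\frac{e^{u/2}-e^{t/2}}{g_k(u)-g_k(t)},
\]
extended by continuity to $t=u$. Define $\bar K$ in the same way from $\bg_k$. Each is the ratio of the averages of two derivatives over the segment from $t$ to $u$. Hence, on $\mathcal A$, both functions and their Lipschitz constants are bounded by $C\ba_k/n$, and $|K-\bar K|\le C\ba_k\|X\|/n^2$.

On $\mathcal B$ we have $g_k(t_k)=g_m(t_m)=0$. Therefore
\begin{equation}\label{exact}
\alpha_m-\alpha_k=-K(t_k,t_m)\,(d+Y)(t_m),\qquad \ba_m-\ba_k=-\bar K(\bt_k,\bt_m)\,d(\bt_m).
\end{equation}
The lower bounds on $\bg_k'$, $\bg_m'$ and $g_k'$ give
\begin{equation}\label{dist}
|t_k-\bt_k|\le\frac{2\|X\|}n,\qquad |t_m-\bt_m|\le\frac{2(\|X\|+\|Y\|)}n,\qquad |t_m-t_k|\le\frac{C(T+\|Y\|)}n .
\end{equation}
The first of these holds on all of $\mathcal A$.

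\textit{Step 4: the remainder.}
Let $Z=K(t_k,t_k)Y(t_k)$ on $\mathcal A$, and $Z=0$ otherwise. The event $\mathcal A$, the function $K$ and the point $t_k$ depend only on $s_1,\dots,s_k$, and are independent of $Y$. So $E(Z)=0$. Also $\|Z\|_{L^4}\le C$ by \eqref{tail}. Since $\bar K(\bt_k,\bt_k)=\ba_k/(2H_k)$, we have $\mathcal E=\mathcal E_1+\mathcal E_2$, where
\[
\mathcal E_1=(\alpha_m-\alpha_k)-(\ba_m-\ba_k)+Z,\qquad \mathcal E_2=\bar K(\bt_k,\bt_k)Y(\bt_k)-Z .
\]
On $\mathcal B$, \eqref{exact} and \eqref{dist} give
\[
|\mathcal E_1|\le\frac{C\ba_k}{n^2}\Big(T(\|X\|+\|Y\|)+\|Y\|(T+\|Y\|)\Big).
\]
By \eqref{head}, \eqref{tail} and $T\le n$, the right side has $L^2$ norm at most $C\Delta$. Off $\mathcal B$ we use $|\mathcal E_1|\le2+|Z|$, H\"older's inequality and \eqref{bad}. Together these give $\|\mathcal E_1\|_{L^2}\le C\Delta$.

The variable $\mathcal E_2$ has mean zero. On $\mathcal A$ it is bounded by $C\ba_k\|X\|\|Y\|/n^2$. Treating $\mathcal A^c$ by H\"older's inequality as before gives $\|\mathcal E_2\|_{L^2}\le C\ba_k\sqrt T\,n^{-3/2}+C\Delta$. This proves both bounds on $\mathcal E$.

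Finally, if $x_i^2\le(1-\delta)M_k$ for $k<i\le m$, then $\bg_m(\bt_k)\le-\delta T$. Since $\bg_m'\le Cn$ on $J$, we get $\ba_m-\ba_k\ge c\delta\ba_kT/n$, and \eqref{ratio} follows. For the last assertion take $\delta=1$ and enlarge $C_0$.
\end{proof}

\begin{remark}
Take Example~\ref{ex} with $\mu=e^{-\ell}$, $k=\ell$, $m=\ell+1$ and $\ell$ large. Then $n=16L/125$ and $T\le1$, yet $E(\alpha_m)<E(\alpha_k)$. So the requirement $n\ge C_0L$ is sharp up to the constant.
\end{remark}

\subsection{Convergence for a single realization}
We now fix $\sigma$ and let the number of terms be infinite. Assumption~\ref{A1} is not used, and the constants may depend on the problem.

\begin{theorem}\label{thm:path}
Let \eqref{decay} hold, let $\sum x_i^2<\infty$, and let $s_i=\sigma_ix_i+\sigma z_i$ with independent standard normal $z_i$. Almost surely each $U_k$ has exactly one global minimizer on $(0,1]$, and the following hold.
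\begin{enumerate}
\item[(i)] If $\sum\sigma_i^4=\infty$, then almost surely $\alpha_k=1$ for all large $k$.
\item[(ii)] If $\sum\sigma_i^4<\infty$, then $\alpha_k\to\alpha_\infty\in(0,1]$ almost surely, and $P(\alpha_\infty<1)>0$. Put $\rho_k=(\sum_{i>k}\sigma_i^4)^{1/2}$. There is a finite random variable $\kappa\ge0$, positive exactly on $\{\alpha_\infty<1\}$, such that
\begin{equation}\label{pathexp}
\alpha_k-\alpha_\infty=\kappa\sum_{i>k}\sigma_i^2(z_i^2-1)+o_P(\rho_k).
\end{equation}
On $\{\alpha_\infty<1\}$, the ratio $|\alpha_k-\alpha_\infty|/\rho_k$ is bounded away from $0$ and $\infty$ in probability.
\item[(iii)] In case (ii), almost surely on $\{\alpha_\infty<1\}$,
\[
\frac1m\#\{k\le m:\alpha_{k+1}<\alpha_k\}\longrightarrow P(\chi_1^2>1)=0.317\ldots
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\psi_i=1-\phi_i^2$ and $\Gamma_k=\sum_{i\le k}\gamma_i^2$. The function
\[
F_k=\frac{U_k-\sum_{i\le k}s_i^2}{2\sigma^2}=\frac12\Big(\Gamma_k-\sum_{i\le k}\psi_i\theta_i^2-\sum_{i\le k}\psi_i\xi_i\Big)
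\]
has the same minimizers as $U_k$, and $F_k'=g_k$. Note that $\sum\theta_i^2<\infty$. The letter $\Xi$ denotes almost surely finite random variables that do not depend on $k$ or $t$.

\textit{Step 1: a bound uniform in $k$.}
On $[-j-1,-j]$, $j\ge0$, we have $|\psi_i|+|\psi_i'|\le4e\gamma_i(-j)$, so $S_k\le C\Gamma_k(-j)$. Apply \eqref{ville} with a small fixed $\lambda$ and $u=u_0+2\log(j+2)$. Sum over $j$ and let $u_0\to\infty$. Since $\Gamma_k$ decreases in $t$, almost surely
\begin{equation}\label{unif}
|2F_k(t)-\Gamma_k(t)|\le\tfrac14\Gamma_k(t)+\Xi\log(2+|t|)\qquad(k\ge1,\ t\le0).
\end{equation}

Let $p=p_k\ge1$ be the number of $i\le k$ with $\sigma_i\ge\alpha_k$. Then $\Gamma_k(t_k)\ge p/4$. If $p<k$, then $\alpha_k>\sigma_{p+1}$. If $p=k$ and $\alpha_k<1$, then $g_k(t_k)=0$ forces $y_i\phi_i\ge1$ for some $i\le k$, so $\alpha_k^2\ge\sigma_k^2/\max_{i\le k}y_i$. Since $\sup_iy_i/i<\infty$ almost surely, in every case
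\[
|t_k|\le2\log(1/\sigma_{p+1})+\log p+\Xi .
\]
By \eqref{decay}, the logarithmic term in \eqref{unif} at $t_k$ is therefore at most $p/16+\Xi\le\Gamma_k(t_k)/4+\Xi$. The inequality $F_k(t_k)\le F_k(0)$ now gives
\begin{equation}\label{tight}
p_k/4\le\Gamma_k(t_k)\le\tfrac52\Gamma_k(0)+\Xi .
\end{equation}

\textit{Step 2: proof of (i).}
Here $\Gamma_k(0)\to\infty$. Since $\sigma_i\to0$, we have $\Gamma_k(-1)/\Gamma_k(0)\to e^2>5/2$. So \eqref{tight} gives $t_k>-1$ for large $k$. On $[-1,0]$ we have $N_k\ge\Gamma_k(0)/4$ and $B_k\le\sum\theta_i^2$, and \eqref{ville} gives $|X_k|\le\Gamma_k(0)/8+\Xi$. Hence for large $k$ we have $g_k<0$ on $[-1,0]$, and $t_k=0$.

\textit{Step 3: the limit function.}
Let $\sum\sigma_i^4<\infty$. Then $\Gamma_k(0)$ is bounded, so $p_k$ is bounded by \eqref{tight}. Consequently $\{t_k\}$ is almost surely bounded.

On a fixed unit interval $I$, the function $\psi_i$ and its first three derivatives are $O(\sigma_i^2)$. The function $\gamma_i^2-\psi_i\theta_i^2$ and its first two derivatives are $O(\sigma_i^4)$. Applying \eqref{ville} to the terms $i>k$ with $\lambda=c/\rho_k$ gives
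\[
\sup_{m,m'\ge k}\|F_m-F_{m'}\|_{C^2(I)}=O_P(\rho_k).
\]
The left side is monotone in $k$, so it tends to zero almost surely. Thus $F_k\to F_\infty$ in $C^2$ on compact sets, almost surely. Letting $k\to\infty$ in \eqref{unif} and using \eqref{decay} as in Step~1 shows that $F_\infty(t)\to\infty$ as $t\to-\infty$. So $F_\infty$ attains its minimum on $(-\infty,0]$.

\textit{Step 4: uniqueness and curvature.}
We use a standard perturbation argument; compare \cite{BDL,Cox}. Let $F=F_k$ with $k$ finite, or $F=F_\infty$ in case (ii). Condition on $y_2,y_3,\dots$, and write $F=y_1q+\tilde F$. Here $q=-\psi_1/2$ is bounded, $q'>0$, and $\tilde F$ does not involve $y_1$.

The function $\Phi(y)=\inf_{t\le0}(yq+\tilde F)$ is finite and concave, so it has a second order Taylor expansion at almost every $y$. As $y_1$ has a density, almost surely there is $\beta>0$ such that, for all $t\le0$ and all small $|h|$,
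\[
F(t)-\min F\ge\Phi(y_1+h)-\Phi(y_1)-hq(t)\ge-h\big(q(t)-\Phi'(y_1)\big)-\beta h^2 .
\]
Letting $h\to0$ from both sides shows that every minimizer satisfies $q(t)=\Phi'(y_1)$. So the minimizer is unique. For $t$ near it, choose $h=-(q(t)-\Phi'(y_1))/(2\beta)$ to get
\[
F(t)-\min F\ge\frac{(q(t)-\Phi'(y_1))^2}{4\beta}.
\]
Hence $F''>0$ at the minimizer if it is interior.

Also, $F'(0)$ is a strictly increasing affine function of $y_1$. It is therefore nonzero almost surely. It is positive with positive probability, and in that case the minimizer is interior.

\textit{Step 5: proof of (ii).}
By Steps 3 and 4, $t_k$ converges almost surely to the minimizer $t_\infty$ of $F_\infty$, and $P(t_\infty<0)>0$. If $t_\infty=0$, then $F_\infty'(0)<0$, so $t_k=0$ for large $k$. We then put $\kappa=0$.

If $t_\infty<0$, put $H=F_\infty''(t_\infty)>0$ and $g_\infty=F'_\infty$. For large $k$ we have $g_k(t_k)=g_\infty(t_\infty)=0$, so the mean value theorem gives
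\[
(H+o(1))(t_k-t_\infty)=(g_\infty-g_k)(t_\infty).
\]
On compact sets, $\gamma_i\phi_i^2\theta_i^2-w_i=O(\sigma_i^4)$, and $\gamma_i\phi_i^2-\sigma_i^2e^{-t}=O(\sigma_i^4)$ in $C^1$. Also $\xi_i=z_i^2-1+2\theta_iz_i$ with $\theta_i\to0$. By \eqref{ville}, uniformly on compact sets,
\[
g_\infty-g_k=e^{-t}\sum_{i>k}\sigma_i^2(z_i^2-1)+o_P(\rho_k).
\]
The sum has variance $2\rho_k^2$. This proves \eqref{pathexp} with $\kappa=1/(2H\alpha_\infty)$, and the upper bound in probability.

For the lower bound we use the Carbery--Wright inequality \cite{CW}. It states that a nonzero polynomial $V$ of degree two in independent standard normal variables satisfies $P(|V|<\delta\|V\|_{L^2})\le C\sqrt\delta$, with $C$ absolute. This bound passes to the $L^2$ limit $\sum_{i>k}\sigma_i^2(z_i^2-1)$.

\textit{Step 6: proof of (iii).}
Let $t_\infty<0$. For large $k$, the function $g_{k+1}$ is strictly increasing on a fixed neighborhood of $t_\infty$ that contains $t_k$ and $t_{k+1}$. So $t_{k+1}<t_k$ exactly when $g_{k+1}(t_k)>0$, that is, when
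\[
(z_{k+1}+\theta_{k+1})^2\phi_{k+1}(t_k)>1 .
\]
Since $\theta_{k+1}\to0$ and $\phi_{k+1}(t_k)\to1$, the indicator of this event eventually lies between those of $\{z_{k+1}^2>1+\delta\}$ and $\{z_{k+1}^2>1-\delta\}$, for any fixed $\delta>0$. Apply the strong law of large numbers and let $\delta\to0$.
\end{proof}

\begin{remark}
The rate $\rho_k$ is of order $k^{1/2-2\tau}$ in the mild and moderate models, and of order $\tau^{-2k}$ in the severe model. For $\sigma_i=i^{-\tau}$, an interior limit is possible exactly when $\tau>1/4$. Part (iii) quantifies the observation in \cite{RHV} that computed sequences need not be monotone.
\end{remark}

\section{Practical Application}\label{sec:app}
We specialize to mildly and moderately ill-posed problems with the coefficient decay of \cite{RHV}. In this section all constants, including those implicit in $\asymp$ and $O(\cdot)$, depend only on $\tau$ and $\nu$.

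\begin{corollary}\label{cor}
Let $\sigma_i=i^{-\tau}$ with $\tau\ge1/2$, let $0<\nu<1$, and let $\sigma_{\ell+1}^{1+\nu}\le\sigma<\sigma_\ell^{1+\nu}$ with $1\le\ell<r$. Let Assumption~\ref{A2} hold with $E(s_i^2)=\max\{\sigma_i^{2(1+\nu)},\sigma^2\}$, and with $s_i$ Gaussian for $i>\ell$. Put $T_{k,m}=\sum_{k<i\le m}(\ell/i)^{4\tau}$. There is a constant $C_1$ such that, if $\ell\ge C_1\log r$, the following hold.
\begin{enumerate}
\item[(i)] $E(\alpha_k)$ is strictly increasing for $\ell\le k\le r$. For $\ell\le k<m\le r$,
\[
E(\alpha_m)-E(\alpha_k)=\big(1+O(\ell^{-1/2})\big)(\ba_m-\ba_k)\asymp\sigma_\ell\,\frac{T_{k,m}}\ell .
\]
\item[(ii)] For $\ell\le k<m\le r$,
\[
\|\alpha_m-\alpha_k\|_{L^2}\asymp\sigma_\ell\,\frac{T_{k,m}+\sqrt{T_{k,m}}}\ell .
\]
\item[(iii)] With probability at least $1-e^{-c\ell}$, simultaneously for all $\ell\le k\le r$, the function $U_k$ has exactly one stationary point in $(0,1]$. This point is $\alpha_k$, and $c\sigma_\ell\le\alpha_k\le C\sigma_\ell$.
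\end{enumerate}
\end{corollary}
\begin{proof}
Assumption~\ref{A1} holds as for \eqref{model}, and $\ell$ is large when $C_1$ is. For $i\le\ell$ we have $1+\theta_i^2\asymp(\ell/i)^{2\tau(1+\nu)}$, and for $i>\ell$ we have $\theta_i=0$.

Let $k\ge\ell$ and evaluate at $\alpha=\sigma_\ell$. For $i\le\ell$ the terms of $B_k$ and $N_k$ are bounded, because $\phi_i\le(i/\ell)^{2\tau}$ and $\nu<1$. For $\ell/4\le i\le\ell/2$ they are also bounded below. The terms $i>\ell$ add at most $T_{\ell,r}\le\ell$ to $N_k$. So $B_k\asymp N_k\asymp\ell$ at $\alpha=\sigma_\ell$. Proposition~\ref{prop:slope} and \eqref{slow} then give
\[
\ba_k\asymp\sigma_\ell,\qquad n_k\asymp\ell,\qquad L_k\le C\log r .
\]
For $i>\ell$ and $\alpha\asymp\sigma_\ell$ we have $w_i\asymp\gamma_i^2\phi_i^4\asymp(\ell/i)^{4\tau}$.

(i) Theorem~\ref{thm:risk}(iii) gives $\ba_m-\ba_k\asymp\sigma_\ell T_{k,m}/\ell$. For large $C_1$, Theorem~\ref{thm:mean} applies whenever $T_{k,m}\le c_1\ell$, with $c_1$ a small constant. In particular it applies to every single step. Summing \eqref{ratio} over the steps, with $\delta=1$, proves (i).

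(ii) Suppose that $T_{k,m}\le c_1\ell$. The linear term in Theorem~\ref{thm:mean} has mean zero and variance of order $\sigma_\ell^2T_{k,m}/\ell^2$. Together with $\ba_m-\ba_k$ it has the stated $L^2$ norm, and the bound on $\mathcal E$ is smaller by a factor of order $\ell^{-1/2}$. If $T_{k,m}>c_1\ell$, the stated order is $\sigma_\ell$. The lower bound then follows from (i). The upper bound follows from Proposition~\ref{prop:loc}, which gives $\|\alpha_k\|_{L^2}+\|\alpha_m\|_{L^2}\le C\sigma_\ell$.

(iii) Fix $k$. By \eqref{local}, \eqref{head} and Proposition~\ref{prop:loc}, with probability at least $1-Ce^{-c\ell}$ the point $t_k$ lies in $J$ and is the only zero of $g_k$ there. To exclude other zeros we first show that
\begin{equation}\label{Pi}
\Pi_k\ge c\ell\phi_k\qquad(0<\alpha\le1).
\end{equation}
Let $j$ be the largest index $j\le k$ with $\sigma_j\ge\alpha$, and consider the terms $j/2\le i\le j$. They have $\gamma_i\ge1/2$ and $\phi_i\ge c\phi_j$. If $j=k$, these terms give $N_k\ge ck\phi_k$. If $j<k$, then $\alpha>\sigma_{j+1}$, so $\phi_j\ge c$ and
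\[
\Pi_k\ge cj\max\{1,(\ell/j)^{2\tau(1+\nu)}\}\ge c\ell .
\]
This proves \eqref{Pi}.

Now cover $[-2L_k-n_k,0]\setminus J$ by at most $C\ell$ unit intervals $I$ that do not meet the interior of $J$. Let $t_I\le0$ be the endpoint of $I$ nearer to $\bt_k$. By \eqref{drift} and \eqref{slow}, $|\bg_k|\ge c\Pi_k(t_I)$ on $I$. For $X_k$ on $I$ we may take $a_i=C\gamma_i\phi_i^2(t_I)\le C\phi_k(t_I)$, and \eqref{var} gives $S_k\le C\phi_k(t_I)\Pi_k(t_I)$. By \eqref{bern} and \eqref{Pi}, $g_k$ has a zero in $I$ with probability at most $4e^{-c\ell}$. Smaller zeros are excluded by \eqref{left}. A union bound over the intervals and the at most $r\le e^{\ell/C_1}$ values of $k$ completes the proof.
\end{proof}

\begin{remark}[Choice of the rank]
In the setting of Corollary~\ref{cor}, for $\ell\le k\le r/2$,
\[
\frac{\|\alpha_r-\alpha_k\|_{L^2}}{\sigma_\ell}\asymp\Big(\frac\ell k\Big)^{4\tau-1}+\frac1{\sqrt\ell}\Big(\frac\ell k\Big)^{2\tau-1/2}.
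\]
In this range, the rank that is necessary and sufficient for a small relative error $\varepsilon$ is
\[
k\asymp\ell\,\max\{\varepsilon^{-1},\ \ell^{-1}\varepsilon^{-2}\}^{1/(4\tau-1)} .
\]
The upward drift dominates the error until $k\asymp\ell^{4\tau/(4\tau-1)}$, and the noise dominates afterwards.
\end{remark}

\begin{remark}[Stopping and searching]
The algorithm of \cite{RHV} stops when successive parameters differ little. In the range of the previous remark, Corollary~\ref{cor}(ii) gives $\|\alpha_r-\alpha_k\|_{L^2}\ge c\sqrt k\,\|\alpha_{k+1}-\alpha_k\|_{L^2}$. A tolerance on single steps should therefore be tighter than the desired accuracy by at least this factor. Part (iii) shows that, with high probability, a local search on $(0,1]$ meets no spurious minimum.
\end{remark}

\section{Conclusions}\label{sec:con}
The uniqueness hypothesis in the convergence theorem of \cite{RHV} is unnecessary, and the power law there can be replaced by an averaged Picard condition that characterizes monotonicity of the risk parameter at all noise levels. Under this condition, the mean of the computed parameter follows the risk parameter through the noise dominated terms when $\ba_k\le1/2$ and the effective dimension is at least logarithmic in the conditioning. Otherwise it can decrease. Individual sequences converge under the much weaker hypotheses of Theorem~\ref{thm:path}, and an interior limit is approached at the rate $(\sum_{i>k}\sigma_i^4)^{1/2}$.

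The constants in Theorem~\ref{thm:mean} have not been evaluated, and no simulations are reported here. We have not decided whether Corollary~\ref{cor}(i) holds when $r$ is exponentially large in $\ell$. The GCV function and approximate singular vectors are also not treated.

\end{document}
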